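# CONNECTEDNESS OF THE EFFICIENT SET WITHOUT SEMISTRICT QUASICONCAVITY: A CRITERION ON LINE SEGMENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the maximization of finitely many continuous functions over a compact, convex subset of a normed space, or of arbitrarily many in finite dimension. The efficient set is shown to be connected, and even Čech acyclic, under a single condition on collinear triples which does not require the objectives to be quasiconcave. For quasiconcave objectives the condition is also necessary for connectedness on all compact, convex subsets. For such objectives, therefore, efficient sets are connected on all compact, convex subsets if and only if they are connected on all line segments.

**KEY WORDS.** Multi-objective maximization, generalized concavity, efficient set, efficient frontier, connectedness, acyclicity.

## 1. Introduction

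Let $S$ be a nonempty, compact, convex subset of a real normed space $X$, and let $f_i:S\to R$, $i\in I$, be a nonempty family of continuous functions. We study the set $E$ of efficient solutions of the problem

$$\max_{x\in S}F(x)=(f_i(x))_{i\in I}. \tag{1}$$

Throughout the paper we assume that *$I$ is finite or $X$ is finite-dimensional*. The classical case is $I=\{1,\dots,n\}$ and $X=R^k$.

In the classical case, concave objectives give a connected efficient set (Ref.1), while quasiconcave objectives need not (Refs.2-3). Semistrict quasiconcavity was shown to suffice by Schaible for $n=2$ (Ref.3). After partial results in Ref.4, the case $n=3$ was settled by Daniilidis, Hadjisavvas and Schaible (Ref.5), and the case of arbitrary $n$ by Benoist (Ref.6). The theory of simply shaded sets then showed that the efficient frontier $F(E)$ of such problems is contractible (Refs.7-8). Popovici extended this to lexicographically quasiconcave objectives (Ref.9). Other work replaces segments by arcs (Ref.10), a direction that we do not pursue.

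The hypotheses of Refs.3-6 and 9 force every objective to be quasiconcave, and they pass to every subfamily of objectives. Connectedness of $E$ requires neither feature. We replace these hypotheses by the following *ray property*: for $x,y\in S$ and $z$ in the open segment $(x,y)$,

$$F(z)\lneqq F(y)\quad\Longrightarrow\quad F(x)\le F(z). \tag{2}$$

In words, if a move from $z$ is a Pareto improvement, then no move from $z$ in the opposite direction increases any objective. For one objective, (2) is exactly quasiconcavity. In general it is strictly weaker than semistrict or lexicographic quasiconcavity.

We prove that (2) alone makes $E$ connected and acyclic (Theorem 3.1). Among quasiconcave objectives the hypothesis cannot be weakened if the conclusion is to hold on all compact, convex subsets of $S$: there (2) is equivalent to this conclusion, and also to connectedness on all segments (Theorem 3.2). Under (2), the frontier $F(E)$ is pathwise and locally pathwise connected (Theorem 3.3). If in addition the objectives are quasiconcave and at most three in number, then $F(E)$ is an absolute retract (Theorem 3.4).

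The proofs do not use efficient sets of subfamilies of objectives, which can be disconnected under (2). Instead, we show that dominated points can be deleted from $S$ without changing its homology. The bisection used for this is adapted from the classical proof of the Jordan-Brouwer theorem (Ref.11, Proposition 2B.1).

## 2. Notation and Relevant Results

The space $R^I$ carries the product topology and the componentwise order $\le$, and $p\lneqq p'$ means $p\le p'$ and $p\ne p'$. For $x,y\in S$ we write $x\preceq y$ if $F(x)\le F(y)$, and $x\prec y$ if $F(x)\lneqq F(y)$. The relation $\preceq$ is closed in $S\times S$. For $K\subseteq S$, let $E(K)$ be the set of all $x\in K$ such that $x\prec y$ holds for no $y\in K$. Thus $E=E(S)$. Subsets of $S$ are called open or closed relative to $S$.

We put

$$L(z)=\{x\in S:x\preceq z\},\qquad L(K)=\bigcup_{z\in K}L(z).$$

A set $D\subseteq S$ is a *lower set* if $L(D)=D$, and its complement in $S$ is then an *upper set*. Note that $E$ is an upper set.

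**Lemma 2.1** *Let $K\subseteq S$ be closed and let $N\subseteq S$ be open.*

*(a) $L(K)$ is a closed lower set.*

*(b) For each $x\in K$ there is $e\in E(K)$ with $x\preceq e$.*

*(c) $N^*=S\setminus L(S\setminus N)$ is an open upper set contained in $N$, and it contains every upper set contained in $N$.*

**Proof.** The set $L(K)$ is a projection of the compact set $\{(x,z)\in S\times K:x\preceq z\}$. This gives (a), and (c) follows. By the finite intersection property, every chain in $K$ has an upper bound in $K$. Hence (b) follows from Zorn's lemma. ■

A point $z\in S$ is called *irregular* if there are $x,y\in S$ with $z\in(x,y)$, $z\prec y$ and $x\not\preceq z$. We denote the set of irregular points by $B$. The ray property says that $B=\varnothing$.

Recall that $f$ is *semistrictly quasiconcave* if $f(z)>\min\{f(x),f(y)\}$ whenever $z\in(x,y)$ and $f(x)\ne f(y)$. A continuous function with this property is quasiconcave (Ref.12). For finite $I$, we call $F$ *lexicographically quasiconcave* if, for every ranking of the objectives and all $z\in(x,y)$, the vector $F(z)$ is lexicographically at least as large as one of $F(x)$, $F(y)$.

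**Lemma 2.2** *Each of the following conditions implies the ray property.*

*(a) Every $f_i$ is semistrictly quasiconcave on each segment in $S$ that contains two points $z\prec y$.*

*(b) $I$ is finite and $F$ is lexicographically quasiconcave.*

**Proof.** Suppose that $z\in(x,y)$, $z\prec y$ and $f_i(x)>f_i(z)$. Under (a), quasiconcavity of $f_i$ on $[x,y]$ and $f_i(z)\le f_i(y)$ give $f_i(y)=f_i(z)<f_i(x)$. This contradicts semistrict quasiconcavity. Under (b), rank the objective $i$ first. Then $F(z)$ is lexicographically smaller than both $F(x)$ and $F(y)$, again a contradiction. ■

**Example 2.1** Let $g(u)=\max\{1-u,0\}$. For the quasiconcave pair $(u,g(u))$ on $[0,2]$ we have $E=[0,1)\cup\{2\}$ and $B=[1,2)$. Now consider the three quasiconcave objectives

$$F(u,v)=(u,\,-u,\,\min\{v,g(u)\})\quad\text{on }[0,2]\times[0,1].$$

Here $z\prec y$ means that $z$ and $y$ have the same first coordinate and $f_3(z)<f_3(y)$. So (2) follows from quasiconcavity of $f_3$. The pair $(f_1,f_3)$, however, violates (2) on the line $v=1$ and has a disconnected efficient set. By Lemma 2.2 this pair is neither semistrictly nor lexicographically quasiconcave, and hence neither is $F$.

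**Example 2.2** Let $S\subseteq R^k$ and $F(x)=(-x_1,\dots,-x_k,h_1(x),\dots,h_m(x))$, so that inputs are minimized and outputs are maximized. Suppose that each $h_j$ is concave along every direction in $R^k_+$. This holds under diminishing returns, that is, if $h_j$ is $C^2$ and all its second partial derivatives are nonpositive. Since $z\prec y$ implies $z-y\in R^k_+$, Lemma 2.2(a) gives the ray property. The $h_j$ need not be quasiconcave, as $h(u,v)=u+v-uv$ on $[0,2]^2$ shows.

We write $H_*$ and $H^*$ for singular homology and cohomology, and $\check H^*$ for Čech cohomology, all with integer coefficients. A space is *acyclic* if it has the Čech cohomology of a point. Such a space is nonempty and connected. The following classical facts will be used.

**Theorem 2.1** *All spaces below are assumed to be metrizable.*

*(a) If $A$ is any subset of a locally contractible space, then $\check H^*(A)$ is the direct limit of $H^*(N)$ over the open neighborhoods $N$ of $A$* (Ref.13, Section 6.9, and Ref.14).

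*(b) A closed continuous surjection with acyclic fibers induces an isomorphism in Čech cohomology* (Vietoris-Begle; Ref.13, Section 6.9).

*(c) A connected, locally connected, completely metrizable space is pathwise and locally pathwise connected* (Ref.15, §50).

*(d) Let $Z$ be separable and finite-dimensional. If $Z$ and all members of some base of open sets are pathwise connected and have trivial homotopy groups, then $Z$ is an absolute retract, hence contractible* (Ref.16, Chapter V).

We also need a standard consequence of plane topology.

**Lemma 2.3** *If $M\subseteq R^2$ is acyclic, then every continuous map of a sphere of dimension $q\ge1$ into $M$ is null-homotopic in $M$.*

**Proof.** The image $K$ of such a map is a locally connected continuum. Let $\widehat K$ be the union of $K$ with the bounded components of $R^2\setminus K$. This is a locally connected continuum which does not separate the plane, so it is an absolute retract (Ref.17, Chapter V). It remains to see that $\widehat K\subseteq M$.

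Suppose that $b\in\widehat K\setminus M$. Homotopy classes of maps from $M$ to the circle are classified by $\check H^1(M)=0$ (Ref.18). Thus $p\mapsto(p-b)/|p-b|$ is null-homotopic on $M$, hence on $K$. By Borsuk's separation criterion (Ref.15), $b$ then lies in the unbounded component of $R^2\setminus K$, a contradiction. ■

## 3. The Main Results

The argument has three steps. We first delete a closed lower set lying below a single dominated point, by pushing it towards a dominating point. We then delete more general closed lower sets by means of the Mayer-Vietoris sequence. Finally we pass to the limit over the neighborhoods of $E$, which need not be closed.

In the first three lemmas, $\Omega$ is an open upper set and $C$ is a closed lower set such that

$$C\cap\Omega\cap(E\cup B)=\varnothing. \tag{3}$$

For closed $D\subseteq S$ put $G_q(D)=H_q(\Omega,\Omega\setminus D)$. An inclusion $D'\subseteq D$ of closed sets induces a homomorphism $G_q(D)\to G_q(D')$, written $\alpha\mapsto\alpha|D'$. These groups have two elementary properties.

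**(P1)** *Let $D=D_1\cup D_2$ with $D_1,D_2$ closed, and let $G_{q+1}(D_1\cap D_2)=0$. If $\alpha\in G_q(D)$ is nonzero, then $\alpha|D_1\neq0$ or $\alpha|D_2\ne0$.*

This follows from the exactness of the relative Mayer-Vietoris sequence

$$G_{q+1}(D_1\cap D_2)\to G_q(D)\to G_q(D_1)\oplus G_q(D_2).$$

**(P2)** *Let $\alpha\in G_q(D)$, and let $D_\infty$ be the intersection of a nonempty chain of closed subsets of $D$. If $\alpha|D'\ne0$ for every member $D'$ of the chain, then $\alpha|D_\infty\ne0$.*

Otherwise a representative of $\alpha$ would be the sum of a boundary and a singular chain in $\Omega\setminus D_\infty$. The compact support of the latter misses some member $D'$, and then $\alpha|D'=0$.

The first lemma is where the absence of irregular points is used.

**Lemma 3.1** *If $D$ is a closed lower set and $D\subseteq L(c)$ for some $c\in C$, then $G_q(D)=0$ for all $q$.*

**Proof.** If $c\notin\Omega$, then $L(c)\cap\Omega=\varnothing$ and the claim is trivial. If $c\in\Omega$, then $c\notin E$ by (3), so there is $w\in S$ with $c\prec w$. Thus $z\prec w$ for every $z\in D$, and in particular $w\notin D$.

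For $x\in S$ and $t\in[0,1]$ put $x_t=(1-t)x+tw$. We claim that

$$0\le s\le t,\quad x_t\in D\cap\Omega\quad\Longrightarrow\quad x_s\preceq x_t\ \text{ and }\ x_s\in D. \tag{4}$$

We may assume $s<t$. Since $x_t\ne w$, we have $x_t\in(x_s,w)$. Moreover $x_t\prec w$, and $x_t\notin B$ by (3), because $D\subseteq C$. Hence $x_s\preceq x_t$. As $D$ is a lower set, $x_s\in D$.

For $x\in\Omega$ define

$$J(x)=\{t\in[0,1]:x_s\in\Omega\text{ for all }s\in[0,t]\},\qquad P(x)=\{t\in J(x):x_t\notin D\}.$$

The set $J(x)$ is an interval containing $0$ and is open in $[0,1]$. By (4), if $s\in P(x)$ and $s\le t\in J(x)$, then $t\in P(x)$. So $P(x)$ is an interval.

Suppose that $P(x)$ is empty. Then $x_t\in D$ for all $t\in J(x)$, and $x\preceq x_t$ for these $t$ by (4). Let $\tau=\sup J(x)$. By closedness, $x_\tau\in D$ and $x\preceq x_\tau$. Since $\Omega$ is an upper set, $x_\tau\in\Omega$, so $\tau\in J(x)$. Openness of $J(x)$ forces $\tau=1$, that is, $w\in D$. This contradiction shows that $P(x)\neq\varnothing$.

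The sets $\Omega_t=\{x\in\Omega:t\in P(x)\}$, $t\in[0,1]$, are open and cover $\Omega$. Take a locally finite partition of unity $(\varphi_t)$ subordinate to this cover, and set $\theta(x)=\sum_t t\,\varphi_t(x)$. Then $\theta$ is continuous, and $\theta(x)\in P(x)$ because $P(x)$ is an interval.

The homotopy $(x,\lambda)\mapsto x_{\lambda\theta(x)}$, $0\le\lambda\le1$, stays in $\Omega$. It starts at the identity and ends at a map into $\Omega\setminus D$. By (4) with $s=0$, it keeps $\Omega\setminus D$ inside $\Omega\setminus D$. Therefore the identity of the pair $(\Omega,\Omega\setminus D)$ induces the zero map in homology. ■

The next two lemmas treat the two cases of our standing assumption.

**Lemma 3.2** *If $I$ is finite, then $G_q(C)=0$ for all $q$.*

**Proof.** For a box $Q=\prod_{i\in I}[a_i,b_i]$ with $a\le b$, put

$$C_Q=\{x\in S:F(x)\le b\}\cap L(\{c\in C:a\le F(c)\}).$$

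This is a closed lower subset of $C$. It increases with $Q$, and it equals $C$ if $F(S)\subseteq Q$. We prove that $G_q(C_Q)=0$ for all $q$ by induction on the dimension $d$ of $Q$.

Let $d=0$, so that $a=b$. Either $C_Q$ is empty, or some $c\in C$ satisfies $b\le F(c)$. In the second case $C_Q\subseteq L(c)$, and Lemma 3.1 applies.

Let $d>0$ and fix $j$ with $a_j<b_j$. Let $m$ be the midpoint of $[a_j,b_j]$. Let $Q'$ and $Q''$ be the boxes obtained by replacing this interval by $[a_j,m]$ and $[m,b_j]$, respectively. Then

$$C_{Q'}\cap C_{Q''}=C_{Q'\cap Q''},\qquad C_{Q'}\cup C_{Q''}=C_Q. \tag{5}$$

The first identity is immediate from the definition. For the second, let $x\in C_Q$, with $x\preceq c\in C$ and $a\le F(c)$. If $f_j(x)\le m$, then $x\in C_{Q'}$. Otherwise $f_j(c)>m$, and $x\in C_{Q''}$.

Suppose that $\alpha\in G_q(C_Q)$ is nonzero. The box $Q'\cap Q''$ has dimension $d-1$. By (5), (P1) and the induction hypothesis, $\alpha$ has a nonzero restriction to $C_{Q'}$ or to $C_{Q''}$. Repeating the bisection in the same coordinate $j$, we obtain decreasing boxes $Q_\nu$ with $\alpha|C_{Q_\nu}\ne0$. Their intersection $Q_\infty$ is a box of dimension $d-1$. Compactness of $C$ gives $\bigcap_\nu C_{Q_\nu}=C_{Q_\infty}$. Hence $\alpha|C_{Q_\infty}\neq0$ by (P2), contrary to the induction hypothesis. ■

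**Lemma 3.3** *If $X$ is finite-dimensional, then $G_q(C)=0$ for all $q$.*

**Proof.** Identify $X$ with Euclidean $R^k$, and let $r:R^k\to S$ be the nearest point map. Every open subset $W$ of $S$ is a retract of the open subset $r^{-1}(W)$ of $R^k$. Thus $H_q(W)=0$ for $q>k$ (Ref.11, Section 3.3). It follows that $G_q(D)=0$ for all closed $D$ and all $q>k+1$.

We show by descending induction on $q$ that $G_q(D)=0$ for every closed lower set $D\subseteq C$. Assume this for $q+1$, and suppose that $0\ne\alpha\in G_q(D_0)$ for some such set $D_0$. By (P2) and Zorn's lemma, there is a minimal closed lower set $D\subseteq D_0$ with $\alpha|D\ne0$.

The set $D$ is nonempty, so we may choose $z_1\in E(D)$. By Lemma 3.1, $D\not\subseteq L(z_1)$. Hence there are $z_2\in D$, $i\in I$ and $m\in R$ with $f_i(z_1)<m<f_i(z_2)$. The closed lower sets

$$D_1=\{x\in D:f_i(x)\le m\},\qquad D_2=L(\{x\in D:f_i(x)\ge m\})$$

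have union $D$. Clearly $z_2\notin D_1$, and $z_1\notin D_2$ because $z_1\in E(D)$. Minimality gives $\alpha|D_1=0$ and $\alpha|D_2=0$. Since $G_{q+1}(D_1\cap D_2)=0$, this contradicts (P1). ■

We can now pass to the limit.

**Lemma 3.4** *Let $A$ be an upper set containing $E\cup B$, and let $\Omega$ be an open upper set. Then $\check H^*(A\cap\Omega)\cong H^*(\Omega)$, and every component of $\Omega$ meets $A$ in a nonempty connected set.*

**Proof.** Let $N$ be open with $A\cap\Omega\subseteq N\subseteq\Omega$. By Lemma 2.1(c), $A\cap\Omega\subseteq N^*\subseteq N$. The closed lower set $C=S\setminus N^*$ satisfies (3). Lemmas 3.2 and 3.3 give $H_*(\Omega,N^*)=0$. So the inclusion $N^*\to\Omega$ induces isomorphisms in homology, and therefore in cohomology. The sets $N^*$ are cofinal among the neighborhoods of $A\cap\Omega$ in $\Omega$. The first assertion now follows from Theorem 2.1(a).

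The components of $\Omega$ are open and pathwise connected. Let $\Omega'$ be one of them. If $A\cap\Omega'=\varnothing$, take $N=\Omega\setminus\Omega'$. Then $H_0(N^*)\to H_0(\Omega)$ is not surjective, a contradiction.

Suppose that $A\cap\Omega'$ is disconnected. As $S$ is a metric space, $A\cap\Omega'$ is covered by two disjoint open sets $N_1,N_2\subseteq\Omega'$, both of which meet it. Take $N=N_1\cup N_2\cup(\Omega\setminus\Omega')$. A point of $A\cap N_1$ and a point of $A\cap N_2$ lie in different path components of $N^*$, but in the same path component of $\Omega$. Then $H_0(N^*)\to H_0(\Omega)$ is not injective, again a contradiction. ■

**Theorem 3.1** *Every upper set containing $E\cup B$ is connected and acyclic. In particular, if $F$ has the ray property, then $E$ is connected and acyclic.*

**Proof.** Apply Lemma 3.4 to the convex set $\Omega=S$. ■

By Lemma 2.2, this contains the connectedness of $E$ for semistrictly quasiconcave objectives (Refs.3, 5, 6) and for lexicographically quasiconcave ones. It also covers the three-objective problem of Example 2.1 and all problems of Example 2.2. The first assertion holds for arbitrary continuous objectives: a disconnected efficient set becomes connected once the irregular points, and the points at least as good as one of them, are added.

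We next show in what sense the ray property is necessary.

**Theorem 3.2** *The following statements are equivalent.*

*(a) $F$ has the ray property.*

*(b) For every nonempty, compact, convex $T\subseteq S$ and every open upper set $\Omega$, each component of $T\cap\Omega$ meets $E(T)$ in a nonempty connected set.*

*If all $f_i$ are quasiconcave, they are also equivalent to each of the following.*

*(c) $E(T)$ is connected for every nonempty, compact, convex $T\subseteq S$.*

*(d) $E([x,y])$ is connected for all $x,y\in S$.*

**Proof.** The ray property is inherited by the restriction of $F$ to $T$, and $T\cap\Omega$ is an open upper set of the restricted problem. So (a) implies (b) by Lemma 3.4. Taking $\Omega=S$, we see that (b) implies (c), and (c) implies (d). None of this uses quasiconcavity.

Now suppose that (a) fails. Choose $z\in(x,y)$ with $z\prec y$ and $x\not\preceq z$, and let $T=[x,y]$. Then $z\notin E(T)$. Hence (d) fails as soon as $E(T)$ meets both $[x,z)$ and $(z,y]$.

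The open upper set $\Omega=S\setminus L(z)$ contains $x$ and $y$ but not $z$. If (b) held, then the components of $x$ and of $y$ in $T\cap\Omega$ would both meet $E(T)$. So (d) would fail, although (b) implies (d). Therefore (b) implies (a).

Finally, let all $f_i$ be quasiconcave. Choose $e,e'\in E(T)$ with $x\preceq e$ and $y\preceq e'$. If $z\in[x,e]$, then $x\preceq z$ by quasiconcavity, which is false. Thus $e\in[x,z)$. In the same way $y\not\preceq z$ gives $e'\in(z,y]$. So (d) fails, and therefore (d) implies (a). ■

Quasiconcavity cannot be omitted from the implication from (d) to (c).

**Example 3.1** In the plane, take the objectives $u$, $v$, $\pm\cos2\pi u$, $\pm\sin2\pi u$, $\pm\cos2\pi v$, $\pm\sin2\pi v$. Then $x\preceq y$ if and only if $y-x$ has nonnegative integer coordinates. If no nonzero vector of this kind is parallel to a segment $T$, then $E(T)=T$. Otherwise $E(T)=\{x\in T:x+\lambda\notin T\}$, where $\lambda$ is the shortest such vector. In both cases $E(T)$ is convex, so (d) holds.

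Let $S$ be the triangle with vertices $(1,0)$, $(0,1)$ and $(-1/4,-1/4)$. All three vertices are efficient. The points of $S$ with $\max\{u,v\}=0$ are $(-s,0)$ and $(0,-s)$ for $0\le s\le1/5$. They are dominated by $(1-s,0)$ and $(0,1-s)$, respectively. So $\max\{u,v\}$ changes sign on $E$ without vanishing, and $E$ is disconnected.

Lemma 3.4 also gives information on the efficient frontier.

**Theorem 3.3** *If $F$ has the ray property, then $F(E)$ is pathwise connected and locally pathwise connected.*

**Proof.** The set $Y=F(S)$ is a Hausdorff continuous image of a compact metric space. It is therefore compact and admits a metric $\rho$. The set $Y\setminus F(E)$ is the union of the compact sets

$$\{p\in Y:\ p\le p'\text{ and }\rho(p,p')\ge1/m\text{ for some }p'\in Y\},\qquad m=1,2,\dots$$

Hence $F(E)$ is a $G_\delta$ subset of $Y$ and is completely metrizable. It is connected by Theorem 3.1. In view of Theorem 2.1(c), it suffices to show that each $p\in F(E)$ has arbitrarily small connected neighborhoods in $F(E)$.

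Let $W$ be an open neighborhood of $p$ in $Y$, and put $\Omega=(F^{-1}(W))^*$. The fiber $F^{-1}(p)$ is an upper set contained in $E$, and it lies in $\Omega$ by Lemma 2.1(c). Let $\Omega'$ be the union of those components of $\Omega$ which meet this fiber.

By Lemma 3.4, each of these components meets $E$ in a connected set, whose image contains $p$. Thus $F(E\cap\Omega')$ is a connected subset of $W$. It contains $F(E)\setminus F(S\setminus\Omega')$, which is an open neighborhood of $p$ in $F(E)$, because $S\setminus\Omega'$ is compact and misses the fiber. ■

For quasiconcave objectives the fibers over $F(E)$ are convex. As in Ref.4, this allows us to pass between $E$ and $F(E)$ in both directions.

**Theorem 3.4** *Let $F$ have the ray property and let all $f_i$ be quasiconcave. Then $F(E)$ is acyclic, and any two points of $E$ lie in a compact connected subset of $E$. If moreover there are at most three objectives, then $F(E)$ is an absolute retract, hence contractible.*

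**Proof.** For $p\in F(E)$, the fiber $F^{-1}(p)=\{x\in S:p\le F(x)\}$ is a compact, convex subset of $E$. Hence, for every $M\subseteq F(E)$, the map $F^{-1}(M)\to M$ is a closed surjection with acyclic fibers, and Theorem 2.1(b) applies to it. Taking $M=F(E)$ shows that $F(E)$ is acyclic. Given $x,y\in E$, take for $M$ the image of a path from $F(x)$ to $F(y)$ in $F(E)$. Then $F^{-1}(M)$ is a compact connected subset of $E$ containing $x$ and $y$.

For the last assertion we may assume $I=\{1,2,3\}$, repeating an objective if necessary. For $a\in R^3$ let

$$M_a=\{p\in F(E):p_i>a_i,\ i=1,2,3\}.$$

The set $F^{-1}(M_a)$ is the intersection of $E$ with the convex open upper set $\{x\in S:f_i(x)>a_i,\ i=1,2,3\}$. By Lemma 3.4 and Theorem 2.1(b), every nonempty $M_a$ is acyclic. Being connected and open in $F(E)$, it is pathwise connected by Theorem 3.3.

The nonempty sets $M_a$ include $F(E)$ itself. They form a base of $F(E)$, since for $p\in F(E)$ the compact sets $\{p'\in F(S):p'_i\ge p_i-\varepsilon,\ i=1,2,3\}$ decrease to $\{p\}$ as $\varepsilon\downarrow0$.

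Put $\pi(p)=(p_1-p_3,\,p_2-p_3)$. If $p,p'\in F(E)$, then $\delta=p-p'$ has a nonnegative coordinate and a nonpositive one. Therefore

$$\|\delta\|_\infty\le\max_i\delta_i-\min_i\delta_i\le2\|\pi(\delta)\|_\infty,$$

and $\pi$ embeds $F(E)$ in the plane. By Lemma 2.3, every nonempty $M_a$ has trivial homotopy groups. Theorem 2.1(d) completes the proof. ■

Two simple examples delimit Theorem 3.4. First, the map $F(u)=(\cos u,\sin u,-\cos u-\sin u)$ on $[0,2\pi]$ has the ray property, since no point is dominated, but its frontier is an ellipse. So quasiconcavity cannot be omitted.

Second, $E$ itself need not be pathwise connected, even for linear objectives. Let $\Gamma$ be the closure of $\{(t,-t^2,\sin(1/t)):0<t\le1\}$, let $S$ be the convex hull of $\Gamma$, and let $F(x)=(x_1,x_2)$. The frontier is the arc $\{(t,-t^2):0\le t\le1\}$, which consists of extreme points of $F(S)$. Hence $E=\Gamma$, which is not pathwise connected.

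## 4. Conclusion

The ray property (2) guarantees that the efficient set of problem (1) is connected and acyclic, for finitely many objectives in a normed space and for any family of objectives in finite dimension. It covers objectives with plateaus and objectives that are not quasiconcave. For quasiconcave objectives it identifies exactly those problems whose efficient sets are connected on all compact, convex subsets, and any failure of connectedness can already be detected on a line segment.

Two questions are left open. For four or more quasiconcave objectives with the ray property, we have shown that $F(E)$ is acyclic, pathwise connected and locally pathwise connected, but not that it is contractible, as it is under the stronger hypotheses of Refs.8-9. Also, Lemmas 3.2 and 3.3 do not cover infinitely many objectives on an infinite-dimensional feasible set.
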